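# FOND Planning under Wear: Critical Exponents for Conditional Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which stochastic systems are described by a conditional fairness assumption $A/B$ of FOND⁺ planning. We read the assumption as saying that $B$ *wears out* $A$: after $m$ actions from $B$, each outcome of an action in $A$ still has probability $\Omega(\varepsilon(m+1))$, and the probabilities are otherwise adversarial. For non-increasing $\varepsilon$, FOND⁺ solutions coincide in all problems with the policies that reach the goal almost surely iff $\sum_m\varepsilon(m)<\infty$.

For the power laws $\varepsilon(m)=m^{-\alpha}$ we give a complete account. Each policy succeeds up to and including a critical exponent. With $k$ assumptions, the positive finite critical exponents are exactly the reciprocals of the non-zero spectral radii of non-negative integer $k\times k$ matrices. For example, a seven-state problem has exponent $(\sqrt5-1)/2$. Memory and randomization do not help. Plan existence for rational $\alpha$ is EXP-complete. On explicit models, with $k$ fixed and $\alpha$ in unary, it is polynomially equivalent to solving parity games.

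## Introduction

Fully observable non-deterministic (FOND) planning is often used in place of probabilistic planning. The justification is that a policy is strong-cyclic exactly when it reaches the goal with probability one, whatever fixed positive probabilities the outcomes have.

Rodriguez et al. (2021, 2022) introduced FOND⁺ planning, where an assumption $A/B$ makes the actions in $A$ fair as long as those in $B$ occur finitely often. Their semantics is stated in terms of trajectories, but it suggests a physical picture. A gripper may get less reliable each time it is used as a hammer. If the hammering stops, repeated grasps eventually succeed. If it goes on, they may not. How fast must the damage accumulate for FOND⁺ to be the right model, and which policies work when it accumulates more slowly?

We show that FOND⁺ is the model of *summable* wear. For wear $m^{-\alpha}$, each policy $\pi$ has a critical exponent $\alpha(\pi)$, and it is guaranteed to reach the goal almost surely iff $\alpha\le\alpha(\pi)$. In a problem with $n$ states and $k$ assumptions there are three cases.

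| Policy | Critical exponent |
|---|---|
| solves the FOND⁺ problem | $\infty$ |
| solves it only if the conditions $B$ are dropped | $1/\rho(M)\in[1/n,1]$ for some $M\in\mathbb N^{k\times k}$ |
| does not solve it even then | $0$ |

Here $\rho$ is the spectral radius, and every such reciprocal occurs in some problem. Irrational values arise because the assumptions wear at different speeds, and each speed limits the others. The exponent is determined by a timed version of the SIEVE termination test, and this test also yields a reduction of planning under wear to parity games.

We first recall FOND⁺ planning and define wear. We then characterize the policies that succeed, determine the critical exponents, and turn to memory, complexity, and related work.

## FOND⁺ Planning

A FOND problem $P$ describes, compactly in terms of atoms, a model with $n$ states, an initial state $s_0$, goal states, applicable actions $A(s)$, and successor sets $F(a,s)$. A FOND⁺ problem $P_c=\langle P,C\rangle$ adds assumptions $A_i/B_i$ for $i\in[k]=\{1,\dots,k\}$, $k\ge1$. Each $A_i$ is a set of non-deterministic actions, and $B_i$ is a set of actions disjoint from it. We write $P_c^0$ for the Dual FOND problem (Geffner and Geffner 2018) obtained by emptying all the $B_i$. The compact description matters only for complexity.

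A **policy** $\pi$ is a partial map from non-goal states to actions. Its graph consists of the states it reaches and the edges $(s,s')$ with $s'\in F(\pi(s),s)$. It is **closed** if it prescribes an applicable action in every non-goal state of this graph. A state $s$ is an $A_i$-state if $\pi(s)\in A_i$, and likewise for $B_i$.

Cycles are simple. A **loop** is a non-empty, strongly connected set of edges of the policy graph. A loop is **fair** if, for each $i$, it has a $B_i$-state or contains all the edges out of its $A_i$-states. Loops are exactly the sets of recurrent edges of infinite trajectories. The definition of Rodriguez et al. thus amounts to the following: $\pi$ **solves** $P_c$ iff it is closed and has no fair loop.

## Wear

An **environment** maps each history $h$ ending in a state $s$, and each $a\in A(s)$, to a distribution on $F(a,s)$. Let $n_i(h)$ be one plus the number of occurrences of actions from $B_i$ in $h$.

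**Definition 1 (Wear).** Let $\varepsilon:\{1,2,\dots\}\to(0,1]$ be non-increasing. An environment is an **$\varepsilon$-environment** if there is $c>0$ such that, for all $i$ and $h$, each outcome of an applicable action in $A_i$ has probability at least $c\,\varepsilon(n_i(h))$. A policy is **$\varepsilon$-proper** if it reaches the goal with probability one in every $\varepsilon$-environment. For $\varepsilon(m)=m^{-\alpha}$ with $\alpha>0$, we say **$\alpha$-environment** and **$\alpha$-proper**.

Uniform distributions always meet the bound, so proper policies are closed. The next two lemmas describe what every environment must concede and what some environment can achieve. Let $N_e(t)$ and $N_s(t)$ count the traversals of the edge $e$ and the departures from the state $s$ in the first $t$ steps. Let $n_i(t)$ be the value of $n_i$ after $t$ steps.

**Lemma 2.** *In any $\varepsilon$-environment, the following holds almost surely. If the $\pi$-trajectory is infinite with recurrent loop $R$, and $e$ is an edge out of an $A_i$-state $s$ of $R$, then:*

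1. *if $e\in R$, then $N_s(t)\,\varepsilon(n_i(t))=O(N_e(t))$;*
2. *if $e\notin R$, then $\sum_{t:s_t=s}\varepsilon(n_i(t))<\infty$, $n_i(t)\to\infty$, and $N_s(t)\,\varepsilon(n_i(t))\to0$.*

*Proof.* Let $\Lambda_e(t)$ be the sum, over the first $t$ steps, of the conditional probability of traversing $e$ given the past. By Lévy's Borel–Cantelli lemma (Williams 1991, §12.15), almost surely either $\Lambda_e$ and $N_e$ are both bounded, or both diverge and their ratio tends to 1. Moreover,
$$\Lambda_e(t)\ \ge\ c\sum_{u<t,\ s_u=s}\varepsilon(n_i(u))\ \ge\ c\,N_s(t)\,\varepsilon(n_i(t)).$$
This gives 1 and the convergence of the series in 2. Convergence forces $\varepsilon(n_i(t))\to0$, and so $n_i(t)\to\infty$. Finally, for $u\le t$, the quantity $(N_s(t)-N_s(u))\,\varepsilon(n_i(t))$ is at most the tail of the series from $u$. Let $t\to\infty$ and then $u\to\infty$. ∎

A **circulation** on a loop $R$ assigns positive integers to the edges of $R$, and zero to the others, so that inflow equals outflow at each state. We write $\phi(s)$ for the outflow of $s$, and $\phi(B_i)$ for the total outflow of the $B_i$-states.

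**Lemma 3.** *Let $\phi_1,\phi_2,\dots$ be circulations on a loop $R$, and let $\nu_{m,i}=1+\sum_{l<m}\phi_l(B_i)$. Suppose that for every $i$ and every edge $e$ out of an $A_i$-state $s$ of $R$:*

1. *if $e\in R$, then $\phi_m(s)\,\varepsilon(\nu_{m,i})=O(\phi_m(e))$;*
2. *if $e\notin R$, then $\sum_m\phi_m(s)\,\varepsilon(\nu_{m,i})<\infty$.*

*Then for each $\delta>0$ there is an $\varepsilon$-environment in which $\pi$ reaches the goal with probability at most $\delta$.*

*Proof.* Fix a closed walk $f_1,\dots,f_\ell$ in $R$ that uses all its edges. An *ideal process* follows a fixed path from $s_0$ to the start of this walk and then runs epochs $m=1,2,\dots$. In epoch $m$ it leaves $s$ by $e$ with probability $\phi_m(e)/\phi_m(s)$. The epoch has $\ell$ phases, and phase $j$ lasts until $f_j$ has been traversed $\phi_m(f_j)$ more times. Hence $n_i\ge\nu_{m,i}$ throughout epoch $m$.

The stationary edge frequencies of this chain are proportional to $\phi_m$. The expected number of departures from $s$ after one traversal of $f_j$, up to and including the next, is therefore $\phi_m(s)/\phi_m(f_j)$. Every such interval visits the tail of $f_j$, which is where phase $j$ starts. So the same quantity bounds the expectation up to the first traversal. Thus epoch $m$ has at most $\ell\,\phi_m(s)$ departures from $s$ in expectation.

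The environment perturbs this process using a constant $c\le1/(2n)$.

- Along the initial path, each other edge gets probability $c$.
- In epoch $m$, each edge $e\notin R$ out of $s$ gets probability $c\max\{\varepsilon(\nu_{m,i}):\pi(s)\in A_i\}$, where $\max\emptyset=0$.
- The remaining mass, which is at least $1/2$, follows the ideal process.

After a deviation, and on all other histories, the distributions are uniform. By 1, this is an $\varepsilon$-environment. The probability of ever deviating is at most the expected sum of the deviation probabilities along the ideal process. By 2, this sum is at most $c$ times a constant. Take $c$ small enough. ∎

**Theorem 4.** *If $\sum_m\varepsilon(m)<\infty$, the $\varepsilon$-proper policies of any FOND⁺ problem are exactly its solutions. If the sum diverges, solutions are still $\varepsilon$-proper, but some problem has an $\varepsilon$-proper policy and no solution.*

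*Proof.* By Lemma 2(2), almost surely the recurrent loop of an infinite trajectory is fair. So solutions are always $\varepsilon$-proper.

Suppose that the sum converges and that $\pi$ has a fair loop $R$. Let all the $\phi_m$ be the same circulation on $R$. Condition 1 of Lemma 3 is immediate. If an edge out of an $A_i$-state of $R$ is missing from $R$, then $R$ has a $B_i$-state. Hence $\nu_{m,i}\ge m$, and condition 2 holds. So $\pi$ is not $\varepsilon$-proper.

Suppose that the sum diverges. Let $a$ lead from $s_0$ to $s_1$ or to the goal, let $b$ lead from $s_1$ to $s_0$, and assume $\{a\}/\{b\}$. The only closed policy has a fair loop, but it is $\varepsilon$-proper by Lemma 2(2). ∎

## Traps and Critical Exponents

From now on, wear follows a power law. A way of avoiding the goal can then be summarized by giving each edge an order $x(e)$. The intended meaning is that $e$ is traversed about $T^{x(e)}$ times, for a growing parameter $T$.

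**Definition 5 (Traps).** A **profile** is a map $x$ from the edges of the policy graph to $[0,\infty)$ such that its support is a loop, and each edge $e$ in the support lies on a cycle $\gamma_e$ along which $x\ge x(e)$. Let $x(s)$ be the maximum of $x$ on the edges out of $s$, and let $x(B_i)$ be the maximum of $x(s)$ over the $B_i$-states. Empty maxima are 0. The profile is an **$\alpha$-trap** if, for every $i$ and every edge $e$ out of an $A_i$-state $s$,
$$x(e)=x(s)\qquad\text{or}\qquad x(s)-x(e)<\alpha\,x(B_i).$$

The cycle condition implies that $x(e)\le x(s')$ for every edge $e$ into $s'$.

**Theorem 6.** *A closed policy has an $\alpha$-trap iff it is not $\alpha$-proper. In that case, for each $\delta>0$, it reaches the goal with probability at most $\delta$ in some $\alpha$-environment.*

*Proof.* **Forward implication.** Let $x$ be an $\alpha$-trap with support $R$. Let $\phi_m$ send $\lceil2^{mx(e)}\rceil$ units around $\gamma_e$ for each $e\in R$. Since $f\in\gamma_e$ implies $x(e)\le x(f)$, we have $\phi_m(f)=\Theta(2^{mx(f)})$ on $R$, and $\nu_{m,i}=\Omega(2^{mx(B_i)})$. Therefore
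$$\phi_m(s)\,\nu_{m,i}^{-\alpha}=O\big(2^{m(x(s)-\alpha x(B_i))}\big).$$
For an edge $e$ out of an $A_i$-state $s$ of $R$, the number $x(s)-\alpha x(B_i)$ is at most $x(e)$, and it is negative if $e\notin R$. Lemma 3 applies, and it also gives the last claim.

**Backward implication.** If $\pi$ is not $\alpha$-proper, some infinite trajectory has the properties in Lemma 2. Let $R$ be its recurrent loop.

The part of the trajectory between its last edge outside $R$ and time $t$ decomposes into cycles of $R$ and one simple path. So each $e\in R$ lies on a cycle that is used $\Omega(N_e(t))$ times. Restrict $t$ to an infinite sequence along which these cycles $\gamma_e$ are fixed, and along which $\log N_e(t)-\log N_f(t)$ converges in $[-\infty,\infty]$ for all $e,f\in R$. Call $e$ and $f$ equivalent if this limit is finite.

For $e\in R$, let $y_t(e)$ be the least $\log N_f(t)$ with $f$ equivalent to $e$. Put $y_t=0$ outside $R$. For large $t$, we have $y_t(e)\le y_t(f)$ whenever $e,f\in R$ and $N_e=O(N_f)$. Thus $y_t$ is a profile. For edges and states of $R$, and for all $i$,
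$$y_t(e)=\log N_e(t)+O(1),\quad y_t(s)=\log N_s(t)+O(1),\quad y_t(B_i)=\log n_i(t)+O(1).$$

Let $e$ be an edge out of an $A_i$-state $s$ of $R$. If $R$ has no $B_i$-state, Lemma 2 gives $e\in R$ and $N_s=O(N_e)$, so $y_t(e)=y_t(s)$. Otherwise, consider
$$y_t(s)-y_t(e)-\alpha\,y_t(B_i).$$
By Lemma 2, this expression is at most a constant $\kappa\ge0$ if $e\in R$, and it tends to $-\infty$ if $e\notin R$. Now add $(\kappa+1)/\alpha$ to $y_t$ on all of $R$. The expression becomes at most $-1$ in the first case and still tends to $-\infty$ in the second. For large $t$ the result is an $\alpha$-trap. ∎

The **critical exponent** $\alpha(\pi)$ of a closed policy is the infimum of the $\alpha>0$ for which it has an $\alpha$-trap, where $\inf\emptyset=\infty$. For other policies it is 0. The values $\alpha$ for which a given profile is a trap form an open, upward closed set. This settles the boundary case as well:

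**Corollary 7.** *A policy $\pi$ is $\alpha$-proper iff $\alpha\le\alpha(\pi)$.*

## Example

Consider the problem with goal $g$ and the following transitions. It has a single closed policy $\pi$.

| State | $s_0$ | $u_1$ | $s_1$ | $s_2$ | $u_2$ | $s_3$ |
|---|---|---|---|---|---|---|
| Action | pick | $b_1$ | $a_1$ | $a_2$ | $b_2$ | $a_1$ |
| Successors | $u_1,u_2$ | $s_1$ | $s_2,s_0$ | $g,s_0$ | $s_3$ | $g,s_0$ |

Theorems 11 and 12 below give the exponents for three sets of assumptions:

- $\{a_1/\emptyset,\ a_2/\emptyset\}$: nothing wears, and $\alpha(\pi)=\infty$.
- $\{a_1/b_1\}$: $a_2$ is adversarial, and $\alpha(\pi)=0$.
- $\{a_1/b_1,\ a_2/b_2\}$: both actions wear, and $\alpha(\pi)=(\sqrt5-1)/2$.

The last value can be understood informally. The adversary can afford $n_2$ passes through the second branch only if $n_2\ll n_1^\alpha$. It can afford $n_1$ passes through the first only if $n_1\ll n_1^\alpha n_2^\alpha$. Both conditions can be met when $\alpha+\alpha^2>1$.

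## Termination and Timed SIEVE

Traps certify failure. To certify success, we add delays to the SIEVE procedure of Srivastava et al. (2011). A **component** is a set $U$ of states of the policy graph whose inner edges form a loop. Let $E(U)$ be the set of edges out of states of $U$. Those that leave $U$ are its **exits**.

**Definition 8 (Timed SIEVE).** Let $U$ be a component and $d\in[0,\infty]^k$. At time 0, exactly the states of $U$ are present.

1. An edge of $E(U)$ is **cut** as soon as it lies on no cycle of present states.
2. When an edge $e$ out of an $A_i$-state $s$ is cut at time $t$, the state $s$ becomes due at time $t+d_i$.
3. States with a finite due time are **removed** one by one, each at its earliest due time. The pair $(e,i)$ responsible is the **cause** of the removal. Ties are broken arbitrarily.

Let $\tau_d(e)$ be the time at which $e$ is cut, or $\infty$ if it never is. Let $G_i(d)$ be the maximum of $\tau_d$ on the edges out of the $B_i$-states of $U$, or 0 if there are none.

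Cut times are distances in an auxiliary graph. A **routing** chooses, for each inner edge $e$ of $U$, a cycle $\gamma_e$ in $U$ through $e$. It defines a graph with node set $E(U)$ and two kinds of arcs:

- arcs $e\to f$ of length 0, for $f\in\gamma_e$;
- arcs $e\to e'$ with label $i$ and length $d_i$, for $e$ and $e'$ out of the same $A_i$-state.

A path has **type** $\mu\in\mathbb N^k$ if it has $\mu_i$ arcs labeled $i$. Its length is then $\mu\cdot d$, where $0\cdot\infty=0$. Two labeled arcs $e\to e'$ and $f\to f'$ at the same state can be short-cut to $e\to f'$. So shortest paths can be taken with $\sum_i\mu_i\le n$.

**Lemma 9.** *For every component $U$:*

1. *$\tau_d(e)$ is the maximum, over routings, of the distance from $e$ to the exits. Hence $G$ is monotone, positively homogeneous, and continuous on $[0,\infty]^k$.*
2. *If the support of an $\alpha$-trap $x$ has state set $U$, there is a routing in which $x(e)\le\alpha\sum_i\mu_i\,x(B_i)$ for every path of type $\mu$ from $e$ to an exit.*
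3. *If $V$ is a maximal component of the states never removed and $d_i<\infty$, no edge leaves $V$ from an $A_i$-state. In particular, $\tau_d$ is finite if $d$ is finite and $\pi$ solves $P_c^0$.*

*Proof.* For 1, fix a routing. We show $\mathrm{dist}(e)\le\tau_d(e)$ by induction on the order of the cuts. Exits have distance 0. When an inner edge $e$ is cut, some state of $\gamma_e$ has been removed, with a cause $(e',i)$ whose edge was cut before $e$. Hence
$$\mathrm{dist}(e)\le d_i+\mathrm{dist}(e')\le d_i+\tau_d(e')\le\tau_d(e).$$

For equality, let $\gamma_e$ be a cycle that is intact just before $e$ is cut, or intact forever if $e$ is never cut. Then
$$\tau_d(e)\le\tau_d(f)\ \text{ for } f\in\gamma_e,\qquad \tau_d(e)\le d_i+\tau_d(e')\ \text{ for arcs } e\to e' \text{ labeled } i.\tag{1}$$
So $\tau_d\le\mathrm{dist}$ in this routing. The properties of $G$ follow because it is built from finitely many forms $\mu\cdot d$ by minima and maxima.

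For 2, use the cycles of the profile on its support and arbitrary cycles elsewhere. Then $x$ satisfies (1) with $d_i=\alpha x(B_i)$, and it vanishes on exits.

For 3, an edge leaving $V$ is cut at a finite time, so its tail would be removed if it were an $A_i$-state. If $d$ is finite, the inner edges of such a $V$ would therefore be a fair loop for $P_c^0$. ∎

For $D\subseteq[k]$, call $U$ **$D$-settled** if, for each $i\in D$, it has no $B_i$-state and no exit from an $A_i$-state. A **weighting** of $(U,D)$ is a vector $w$ such that:

- $w_i=0$ on $D$, and $w_i\in[1,\infty]$ elsewhere;
- the set $K=\{i\notin D:w_i<\infty\}$ is non-empty;
- $G(\alpha w)\le w$.

Ordinary SIEVE may use an assumption only once its $B$-actions are gone. A weighting lets the assumptions in $K$ be used earlier, with delay $\alpha w_i$, provided that the actions of $B_i$ are off all cycles by time $w_i$.

**Lemma 10.** *If $\pi$ is $\alpha$-proper and $U$ is a $D$-settled component, then $(U,D)$ has a weighting. If $\alpha=p/q$ for positive integers $p$ and $q$, its finite entries can be taken to be integers no larger than $W=k!\,(np+q)^k$.*

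*Proof.* The indicator of a fair loop for $P_c^0$ is an $\alpha$-trap. So $\pi$ solves $P_c^0$. It follows that $D\ne[k]$, and that $G$ is finite on finite vectors.

Fix $0<\eta<\alpha$. Let $w^0$ be 0 on $D$ and 1 elsewhere, and put $w^{r+1}=w^0+G(\eta w^r)$. This sequence is non-decreasing and vanishes on $D$.

Suppose that $w_i^r\to\infty$ for all $i\notin D$. For large $r$ and all $i\notin D$,
$$G_i(\alpha w^r)=\tfrac\alpha\eta\,(w_i^{r+1}-1)\ \ge\ \tfrac\alpha\eta\,(w_i^r-1)\ >\ w_i^r.$$
Let $x=\tau_{\alpha w^r}$ on $E(U)$, and $x=0$ elsewhere. As $U$ is $D$-settled, no state is removed at time 0. So the support of $x$ consists of the inner edges of $U$. By (1), $x$ is a profile with $x(s)-x(e)\le\alpha w^r_i$ for edges $e$ out of $A_i$-states $s$. This bound is 0 for $i\in D$, and it is less than $\alpha x(B_i)$ for $i\notin D$. Thus $x$ is an $\alpha$-trap, contradicting Theorem 6.

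The limit $w$ of the sequence therefore has a finite entry outside $D$, and $G(\eta w)\le w$ by continuity. Rescale $w$ so that its least entry outside $D$ is 1. Let $\eta$ increase to $\alpha$ along a sequence on which these vectors converge in $[0,\infty]^k$. Their limit is a weighting.

For the size bound, take each $i\in K$, each routing, and each edge out of a $B_i$-state of $U$. A shortest path from that edge has a type $\mu$, supported on $K\cup D$, with $\sum_j\mu_j\le n$ and $p\,\mu\cdot w\le q\,w_i$. These inequalities, together with $w_i\ge1$, define a non-empty pointed polyhedron in $\mathbb R^K$. All its points give weightings. Take a vertex and clear the denominator given by Cramer's rule. The resulting entries are, in absolute value, determinants of order at most $k$ with entries bounded by $np+q$. ∎

## The Possible Exponents

We use the Collatz–Wielandt bounds for a non-negative matrix $M$. If $Mw\le\lambda w$ for a positive vector $w$, then $\rho(M)\le\lambda$. If $Mv\ge\lambda v$ for a non-zero vector $v\ge0$, then $\rho(M)\ge\lambda$.

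**Theorem 11.** *Let $\pi$ be a policy for a FOND⁺ problem with $n$ states and $k$ assumptions. Then:*

1. *$\alpha(\pi)=\infty$ iff $\pi$ solves $P_c$;*
2. *$\alpha(\pi)=0$ iff $\pi$ does not solve $P_c^0$;*
3. *otherwise, $1/n\le\alpha(\pi)\le1$, and $\alpha(\pi)=1/\rho(M)$ for some $M\in\mathbb N^{k\times k}$ with row sums at most $n$.*

*Proof.* Theorem 4, applied to every $\alpha>1$, gives 1 and the upper bound in 3.

If $\pi$ does not solve $P_c^0$, then it is not closed or it has a trap for every $\alpha$. If it does solve $P_c^0$ and $x$ is an $\alpha$-trap, all cut times are finite for finite delays. Lemma 9 then gives $\max x\le n\alpha\max x$. This proves 2 and the lower bound in 3.

Now let $\alpha^*=\alpha(\pi)$ be positive and finite. Choose $\alpha_r\downarrow\alpha^*$ and $\alpha_r$-traps $x_r$. After passing to a subsequence, their supports have the same state set $U$, and Lemma 9(2) holds for all of them with the same routing. Let $D$ be the set of $i$ for which $U$ has no $B_i$-state. By the trap condition, $U$ is $D$-settled. We may also assume that, for each $i\notin D$, a fixed edge $e_i$ out of a $B_i$-state attains $x_r(B_i)$ for all $r$.

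By Corollary 7, $\pi$ is $\alpha^*$-proper. Take a weighting $w$ of $(U,D)$ for $\alpha^*$, with set $K$. For $i\in K$, Lemma 9(1) gives a path in our routing from $e_i$ to an exit whose type $\mu^i$ satisfies $\alpha^*\mu^i\cdot w\le w_i$. This type is supported on $K\cup D$, and its entries can be taken to sum to at most $n$.

Put $M=(\mu^i_j)_{i,j\in K}$. Then $\alpha^*Mw\le w$ on $K$, so $\rho(M)\le1/\alpha^*$. By Lemma 9(2), the positive vector $v=(x_r(B_i))_{i\in K}$ satisfies $v\le\alpha_rMv$. So $\rho(M)\ge1/\alpha_r$ for all $r$. Pad $M$ with zeros to order $k$. ∎

**Theorem 12.** *For every $M\in\mathbb N^{k\times k}$ with $\rho(M)>0$, there is a FOND⁺ problem with at most $k$ assumptions whose only closed policy has critical exponent $1/\rho(M)$.*

*Proof.* Passing to a diagonal block of the Frobenius normal form, we may assume that $M$ is irreducible. Its rows are then non-zero.

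In $s_0$, one action that occurs in no assumption leads to any of $u_1,\dots,u_k$. In $u_i$, the deterministic action $b_i$ enters a *corridor*. This is a sequence of states of which, for each $j$, exactly $M_{ij}$ have $a_j$ as their only action. Each corridor state has a back edge to $s_0$ and a forward edge to the next state. The last forward edge enters the goal. The assumptions are $\{a_j\}/\{b_j\}$. The example above is the case where $M$ has rows $(1,1)$ and $(1,0)$.

Let $x$ be an $\alpha$-trap, and let $v_i=x(u_i)=x(B_i)$. Every loop visits some $u_i$, so $v\ne0$. Summing the trap inequalities along corridor $i$ gives $v_i\le\alpha(Mv)_i$. Thus $\alpha\ge1/\rho(M)$.

Conversely, let $\alpha>1/\rho(M)$, and let $v$ be a positive Perron eigenvector of $M$. Give the value $v_i$ to the edges into and out of $u_i$. If a corridor state with action $a_j$ is entered with value $z$, give its back edge the value $z$ and its forward edge the value $z-v_j/\rho(M)$. The forward values are positive until the last, which is $v_i-(Mv)_i/\rho(M)=0$. The back edges supply the cycles required of a profile, and each drop is less than $\alpha v_j$. This is an $\alpha$-trap. ∎

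## Policies and Memory

One might expect an agent to gain by tracking the wear and rationing the actions that cause it. A **strategy** may do this, as it can use the whole history and can randomize.

**Theorem 13.** *For every FOND⁺ problem and every $\alpha>0$, exactly one of the following holds:*

1. *some policy is $\alpha$-proper;*
2. *for each $\delta>0$, there is an $\alpha$-environment in which every strategy reaches the goal with probability at most $\delta$.*

*Proof.* The alternatives exclude each other. Call a state *won* or *lost* if 1 or 2, respectively, holds with it as the initial state. We show that every state is won or lost, by induction on the number of applicable state-action pairs.

Suppose that no state has two actions. If the policy that applies the available action is closed, use Theorem 6. Otherwise, the environment follows a path to a non-goal state without actions, giving each other edge a small constant probability.

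Now let a non-goal state $s$ have at least two actions. Split them into two non-empty sets, obtaining smaller models $\mathcal M_1$ and $\mathcal M_2$ from the given model $\mathcal M$. Suppose that $s_0$ is not won in $\mathcal M$. It is then lost in both smaller models.

*Case 1: $s$ is won in $\mathcal M$.* The witnessing policy uses one action at $s$, so we may assume that $s$ is won in $\mathcal M_1$. Take an environment $\mathcal E$ for $\mathcal M_1$ with bound $\delta$ from $s_0$. Its continuation after any fixed history is an $\alpha$-environment, because $(m+r)^{-\alpha}\ge(1+r)^{-\alpha}m^{-\alpha}$. Hence no strategy reaches $s$ or a goal with probability above $\delta$ in $\mathcal E$, since it could switch to the proper policy at $s$. In $\mathcal M$, use $\mathcal E$ until $s$ is reached and uniform distributions afterwards.

*Case 2: $s$ is not won in $\mathcal M$.* Take environments $\mathcal E_j$ for $\mathcal M_j$ with bound $\delta$ from $s$. Use $\mathcal E$, chosen as above, until $s$ is reached. From then on, divide the history into excursions from $s$, and assign each to the model containing its first action. Let $h_j$ be the concatenation of the excursions of $\mathcal M_j$ so far. During such an excursion, answer as $\mathcal E_j$ does after $h_j$. As $h_j$ has no more $B_i$-actions than the full history, this is an $\alpha$-environment.

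Let $V_j(h)$ be the supremum, over strategies, of the probability of reaching the goal in $\mathcal E_j$ after $h$. Under any strategy for $\mathcal M$, the process $V_j(h_j)$ is a non-negative supermartingale that starts at a value of at most $\delta$. It equals 1 if an excursion of $\mathcal M_j$ reaches the goal. So the total probability of reaching the goal is at most $3\delta$. ∎

Thus a single memoryless policy, one that maximizes $\alpha(\pi)$, succeeds for every exponent at which any strategy does.

## Complexity

We reduce plan existence for $\alpha=p/q$ to a game in which the agent announces weightings and the opponent challenges them.

A **label** $\sigma$ is a partial map from $[k]$ to $[k]\times[W]$. If $\sigma(i)=(j,w)$, the index $i$ has *stage* $j$ and *weight* $w$. Two labels *differ in stage $j$* if they do not place the same indices, with the same weights, in that stage. A **level** is a pair $(j,t)$ where $j\in[k]$ and $t$ is a multiple of $1/q$ in $[0,npW]$. Pairs are ordered lexicographically.

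**Definition 14 (Wear game).** Play starts at $s_0$ with a label chosen by the agent. The agent wins at goal states and loses at other states without actions. A round from $(s,\sigma)$ has three steps.

1. The agent picks $a\in A(s)$. The level $\sigma(i)$ is **debited** for each $i$ in the domain of $\sigma$ with $a\in B_i$.
2. The agent lets the opponent pick $s'\in F(a,s)$, or makes a **request**. A request names a successor, a level $(j,t)$, and an index $i$ with $a\in A_i$ and $\sigma(i)=(j',w)$ for some $j'\le j$. Its *price*, which must be a level, is $(j,t+\alpha w)$ if $j'=j$, and $(j,t)$ if $j'<j$. If the opponent *grants* the request, $s'$ is the named successor and $(j,t)$ is debited. If it *refuses*, it picks any $s'\in F(a,s)$ and the price is **credited**.
3. From the position $(s',\sigma)$, the agent picks the next label $\sigma'$. If $\sigma'\ne\sigma$, then $(j,0)$ is debited for the least stage $j$ in which they differ.

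The agent wins an infinite play if some level is credited infinitely often and no smaller level is debited infinitely often.

This is a parity game, won when the least recurring priority is even. A credit and a debit at the $r$-th level have priorities $2r$ and $2r+1$, and other moves have a large odd priority. We use two facts about parity games. The winner has a positional winning strategy (Emerson and Jutla 1991), and a game with $N$ vertices can be solved in time $N^{O(\log N)}$ (Calude et al. 2017).

**Theorem 15.** *An $\alpha$-proper policy exists iff the agent wins the wear game.*

*Proof.* **Forward implication.** Let $\pi$ be $\alpha$-proper. We build a forest of pairs $(U,D)$ in which $U$ is $D$-settled. The roots have stage 1 and are the maximal components of the policy graph, with $D=\emptyset$.

At a node $(U,D)$ of stage $j$, take an integer weighting $w$ with set $K$ from Lemma 10, and run timed SIEVE with delays $\alpha w$. The children are the pairs $(V,D\cup K)$ with $V$ a maximal remaining component. They are settled by Lemma 9(3), and because $G_i(\alpha w)$ is finite for $i\in K$. The set $D$ grows strictly and never equals $[k]$, so there are at most $k$ stages.

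The nodes containing a state $s$ form a branch. The label $\sigma_s$ maps $i$ to $(j,w_i)$ if $i$ belongs to the set $K$ of the stage-$j$ node of this branch. At $s$, the agent holds $\sigma_s$ and plays $\pi(s)$. It makes a request only if $s$ is removed at some stage $j$. If the cause is $(e,i)$, it requests $e$ with index $i$ at level $(j,\tau(e))$. The price is then $(j,t)$, where $t$ is the removal time of $s$. Removal times are sums of at most $n$ delays, so these pairs are levels.

Finite plays end in a goal because $\pi$ is closed. Consider an infinite play with recurrent loop $R$. Let $(U,D)$, of stage $j$, be the deepest node containing the states of $R$. Its sieve removes a state of $R$, as otherwise a child would contain $R$. Let $s$ be the first such state, removed at time $t$.

The edge in the cause of $s$ was cut while $R$ was intact, so it is not in $R$. The request at $s$ is therefore refused infinitely often, and $(j,t)$ is credited infinitely often. Also, every edge of $R$ has cut time at least $t$. No recurring debit is below $(j,t)$:

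- Labels on $U$ agree in stages up to $j$, so label changes are debited in later stages.
- Actions of $B_i$ with $i\in D$ do not occur in $U$. For $i\in K$, the debit at a state of $R$ is $(j,w_i)$, and $w_i\ge G_i(\alpha w)\ge t$. Other indices can only have later stages.
- Requests in $U$ have stage at least $j$. If one of stage $j$ is granted infinitely often, its edge $e$ is in $R$, and $\tau(e)\ge t$.

**Backward implication.** Fix a positional winning strategy. It defines a closed policy $\pi'$ on the pairs $(s,\sigma)$, with one successor for each outcome of the chosen action. It suffices to show that $\pi'$ has no $\alpha$-trap. By Theorem 6, $\pi'$ is then a finite-memory strategy for $P$ that succeeds in every $\alpha$-environment, and Theorem 13 supplies a policy.

Suppose that $x$ is an $\alpha$-trap for $\pi'$ with support $R$. The opponent can reach $R$ by refusing requests. Let $j$ be the least stage such that either

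- (a) the labels on $R$ differ in stage $j$, or
- (b) they agree in stage $j$, and some index $i$ of that stage has $x(B_i)>0$.

If there is no such stage, every edge requested in $R$ belongs to $R$, by the trap condition. The opponent then stays in $R$ and grants all requests, so the agent loses.

Otherwise, define $L$ on the edges and states $z$ of $R$ as follows. In case (a), put $L(z)=(j,0)$. In case (b), put $L(z)=(j,x(z)/\theta)$, where $\theta>0$ is the maximum of $x(B_i)/w$ over the indices with $\sigma(i)=(j,w)$.

Some edge $e_0\in R$ incurs a debit of $L(e_0)$ whenever it is traversed. In case (a), take an edge on which stage $j$ changes. In case (b), take an index $i$ attaining $\theta$, and an edge out of a $B_i$-state attaining $x(B_i)$.

We claim that *if the request at a state $s$ of $R$ has price at most $L(s)$, then the requested edge $e$ is in $R$ and the level of the request is at most $L(e)$.* The index $i$ of such a request has stage at most $j$.

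- If its stage is below $j$, then $x(B_i)=0$. So $x(e)=x(s)$, and the claim follows.
- If its stage is $j$, the request has level $(j,t)$ and price $(j,t+\alpha w)>(j,0)$. We are then in case (b), and $x(s)\ge\theta(t+\alpha w)$. Since $x(B_i)\le\theta w$, the trap condition gives $x(e)>\theta t$.

The opponent now keeps a current edge $e$, initially $e_0$, and walks around $\gamma_e$. At each state $s$, it refuses the request if the price exceeds $L(s)$. Otherwise it grants the request, and the requested edge becomes current. All credits issued while $e$ is current exceed $L(e)$, because $L(s)\ge L(e)$ along $\gamma_e$.

If no request is ever granted, the debit on $e_0$ recurs and is below all recurring credits. If one is granted, then infinitely many are, since a full turn around $\gamma_e$ returns to the request just granted. By the claim, each later credit exceeds the debit of the latest grant. As there are finitely many levels, every recurring credit has a recurring debit below it. In both cases the agent loses, a contradiction. ∎

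**Theorem 16.** *Consider the problem of deciding whether an $\alpha$-proper policy exists.*

1. *For compact FOND⁺ problems and rational $\alpha>0$ in binary, it is EXP-complete. Hardness holds for each fixed $\alpha$.*
2. *For explicit models with a fixed number $k\ge1$ of assumptions, and $\alpha=p/q$ with $p$ and $q$ in unary, it is polynomial-time equivalent to deciding the winner of a parity game.*

*Proof.* **Inclusion.** The wear game has size polynomial in the size of the explicit model, the number $(kW+1)^k$ of labels, and the number of levels. In 1, this size is singly exponential in the input, and so is the time of the quasi-polynomial algorithm. In 2, the size is polynomial.

**Hardness.** For 1, take the single assumption $A/\emptyset$, where $A$ contains all non-deterministic actions. Then $P_c=P_c^0$, and by Theorem 11 the $\alpha$-proper policies are the strong-cyclic ones. Deciding their existence is EXP-hard (Rintanen 2004).

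For 2, take a parity game without dead ends and with priorities in $\{2,\dots,2q-1\}$. Use one assumption $\{a\}/\{b\}$, padded with empty ones, and put $\alpha=1/q$. Replace each vertex $v$ by a gadget with entry $v$ and final state $v'$:

- For priority $2r$, the gadget is a corridor of $r$ states with action $a$. Each leads forward or to $v'$, and the last forward edge enters the goal.
- For priority $2r+1$, the action $b$ leads from $v$ to a corridor of $q-r$ states with action $a$. Each leads forward or back to $v$, and the last forward edge enters $v'$.

At $v'$, the owner of $v$ picks a successor, through deterministic actions or one adversarial action. Closed policies correspond to positional strategies. We show that a policy has a trap iff the strategy allows a reachable cycle whose least priority is odd.

Let $x$ be a trap. If $x(B)=0$, its support would contain the entry of an even gadget and hence an edge into the goal, which is impossible. So we can scale $x$ to have $x(B)=q$. Each drop along a corridor is then less than 1. In particular, the entry of a gadget of priority $2r'$ has value below $r'$. Some vertex $v$, of priority $2r+1$, has $x(v)=q$, and its last forward edge $e$ has $x(e)>r$. Every even vertex met by $\gamma_e$ therefore has $r'>r$. The least priority on this cycle is odd.

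Conversely, take a reachable cycle of the game whose least priority $2r+1$ occurs at $v$, and put $z=r+\frac12$. Give the value $z$ to the edges joining its gadgets, and to all edges of its odd gadgets other than $v$. In the gadget of $v$, let the forward values fall evenly from $q$ to $z$. In the even gadgets of the cycle, let them fall evenly from $z$ to 0. The other edge out of a corridor state gets the value with which that state is entered. This is a profile with $x(B)=q$ and all drops below 1, so it is a trap. ∎

For $\alpha>1$, part 1 concerns ordinary FOND⁺ plan existence and gives the bound conjectured by Rodriguez et al. (2021). For $\alpha\le1$, it covers the new planning problems that lie between FOND⁺ and Dual FOND.

## Related Work

Three lines of research bear on these results. The first concerns fairness in planning. The assumptions $A/B$ and the test SIEVE⁺ are due to Rodriguez et al. (2021, 2022), who build on qualitative numerical planning (Srivastava et al. 2011; Bonet and Geffner 2020). Aminof, De Giacomo, and Rubin (2020) compare stochastic and trajectory-based fairness when fairness is unconditional. We know of no earlier study of conditional fairness in terms of decaying probabilities.

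The second concerns vanishing transition probabilities. Sharp thresholds are classical in simulated annealing (Hajek 1988; Tsitsiklis 1989), and our profiles are analogous to the balanced recurrence orders of Connors and Kumar (1988). Adversaries that confine a process by letting exit probabilities vanish appear in open interval Markov chains (Sproston 2018), where the rate is unconstrained. In annealing, the small parameter follows an external schedule. Here there are $k$ parameters, each driven by the trajectory itself, and an agent as well as an adversary. The feedback among the parameters is what turns the threshold into an eigenvalue.

The third concerns games, from which several of our techniques come. The weightings are certificates of Collatz–Wielandt type, like those used for entropy games (Asarin et al. 2016; Akian et al. 2019). The splitting induction in Theorem 13 follows Gimbert and Zielonka (2005) and Kopczyński (2006). Requests adapt the gadgets that remove random vertices from parity and Rabin games (Chatterjee, Jurdziński, and Henzinger 2003; Chatterjee, de Alfaro, and Henzinger 2005). Stages resemble the variable stack of Bonet and Geffner (2020). What we add to these gadgets are the announced weights, and the gap $\alpha w$ between the level of a request and its price.

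## Summary

We have interpreted conditional fairness as wear, with lower bounds on outcome probabilities that decay as the actions in $B$ are used. FOND⁺ planning is the exact model when the bounds are summable. Under power-law wear, each policy has a critical exponent, and the positive finite exponents are exactly the reciprocal spectral radii of non-negative integer matrices. Memoryless policies remain sufficient, and plan existence for rational exponents has the same complexity as FOND planning. We have not classified non-summable rates other than power laws, and we have not implemented the reduction to parity games.

## References

Akian, M.; Gaubert, S.; Grand-Clément, J.; and Guillaud, J. 2019. The Operator Approach to Entropy Games. arXiv:1904.05151.

Aminof, B.; De Giacomo, G.; and Rubin, S. 2020. Stochastic Fairness and Language-Theoretic Fairness in Planning in Nondeterministic Domains. In *Proc. ICAPS*.

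Asarin, E.; Cervelle, J.; Degorre, A.; Dima, C.; Horn, F.; and Kozyakin, V. 2016. Entropy Games and Matrix Multiplication Games. In *Proc. STACS*.

Bonet, B.; and Geffner, H. 2020. Qualitative Numeric Planning: Reductions and Complexity. *JAIR* 69.

Calude, C. S.; Jain, S.; Khoussainov, B.; Li, W.; and Stephan, F. 2017. Deciding Parity Games in Quasipolynomial Time. In *Proc. STOC*.

Chatterjee, K.; de Alfaro, L.; and Henzinger, T. A. 2005. The Complexity of Stochastic Rabin and Streett Games. In *Proc. ICALP*.

Chatterjee, K.; Jurdziński, M.; and Henzinger, T. A. 2003. Simple Stochastic Parity Games. In *Proc. CSL*.

Connors, D. P.; and Kumar, P. R. 1988. Balance of Recurrence Order in Time-Inhomogeneous Markov Chains with Application to Simulated Annealing. *Probability in the Engineering and Informational Sciences* 2.

Emerson, E. A.; and Jutla, C. S. 1991. Tree Automata, Mu-Calculus and Determinacy. In *Proc. FOCS*.

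Geffner, T.; and Geffner, H. 2018. Compact Policies for Fully Observable Non-Deterministic Planning as SAT. In *Proc. ICAPS*.

Gimbert, H.; and Zielonka, W. 2005. Games Where You Can Play Optimally Without Any Memory. In *Proc. CONCUR*.

Hajek, B. 1988. Cooling Schedules for Optimal Annealing. *Mathematics of Operations Research* 13.

Kopczyński, E. 2006. Half-Positional Determinacy of Infinite Games. In *Proc. ICALP*.

Rintanen, J. 2004. Complexity of Planning with Partial Observability. In *Proc. ICAPS*.

Rodriguez, I. D.; Bonet, B.; Sardiña, S.; and Geffner, H. 2021. Flexible FOND Planning with Explicit Fairness Assumptions. In *Proc. ICAPS*. Long version: arXiv:2103.08391.

Rodriguez, I. D.; Bonet, B.; Sardiña, S.; and Geffner, H. 2022. FOND Planning with Explicit Fairness Assumptions. *JAIR* 74.

Sproston, J. 2018. Qualitative Reachability for Open Interval Markov Chains. In *Proc. Reachability Problems*.

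Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011. Qualitative Numeric Planning. In *Proc. AAAI*.

Tsitsiklis, J. N. 1989. Markov Chains with Rare Transitions and Simulated Annealing. *Mathematics of Operations Research* 14.

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.
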